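\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\textbf{The limiting spectral distribution when the spectral density is not symmetric}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

Key words: random matrices, stationary random fields, spectral density, triangular truncation, Hamiltonian system, prediction error.

Mathematics Subject Classification (2020): 60B20, 60G60, 60G25.

\begin{center}
\bigskip\textbf{Abstract}
\end{center}

A stationary random field yields a symmetric matrix in two ways: by reflecting its lower triangle, or by adding its transpose. For centered square integrable functions of i.i.d.\ variables, the two normalized matrices are known to have the same limiting spectral distribution if the spectral density is symmetric in its two arguments. We study the same fields without this assumption. We give a necessary and sufficient condition for the two limits to agree. We also compare their logarithmic potentials on the imaginary axis, with asymptotically sharp bounds, and deduce that they always have the same mass at zero. For every product density $u(x)w(y)$ we solve the reflected model in terms of the area of a plane region. When the rows are uncorrelated, this gives a differential analogue of the Marchenko--Pastur equation. In that case the limit is supported on an interval, and it has a bounded density if and only if the rows are nondeterministic in the sense of Szeg\H{o} and Kolmogorov. As applications, we identify the limit for matrices filled row by row with a centered, finite, irreducible and aperiodic stationary Markov chain, and we exhibit a three-term moving average for which the limiting Stieltjes transform is not algebraic.

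\section{Introduction}

This paper concerns the eigenvalues of symmetric matrices built from a stationary random field. For Gaussian entries with summable covariances, the limiting spectral distribution was found by Khorunzhy and Pastur \cite{KP}. Anderson and Zeitouni \cite{AZ} studied a model with finite range dependence and proved that its limit has an algebraic Stieltjes transform. Chakrabarty \textit{et al.} \cite{CHS} allowed long memory in the Gaussian case, and Banna \textit{et al.} \cite{BMP} reduced functions of i.i.d.\ variables to Gaussian fields. Peligrad and Peligrad \cite{PP} then described the limit through the spectral density $b(x,y)$, with no condition on the decay of correlations. They treated two matrices, obtained by reflecting the lower triangle and by adding the transpose. For the first one they assumed $b(x,y)=b(y,x)$, and the two limits then coincide after normalization.

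We ask when the two constructions have the same limit, and what the limit of the reflected matrix is when they do not. The symmetry assumption already fails when the rows of the field are independent copies of a correlated sequence. For such matrices Merlev\`ede and Peligrad \cite{MP} proved a reduction to the Gaussian case. L\"owe and Schubert \cite{LS} showed that filling a matrix row by row with a Markov chain can destroy the semicircle law, and left the limit unidentified. Recently, Hisakado and Kaneko \cite{HK} gave the fourth moment for independent Gaussian rows and proposed a scalar equation for the limit. As explained in Section 2, that equation is not compatible with the fourth moment. Under moment and decay assumptions, correlated matrices of much greater generality are described by the matrix Dyson equation; see Che \cite{Che}, Ajanki \textit{et al.} \cite{AEK2} and Erd\H{o}s \textit{et al.} \cite{EKS}. This description is implicit, and for our model its unknown is a function of both position and frequency.

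Here we first establish the equation under a second moment assumption, and use it to compare the two constructions for every spectral density. The main observation is that, when $b(x,y)=u(x)w(y)$, the equation is a Hamiltonian system in the plane, in which the position along the diagonal plays the role of time. It can therefore be integrated. For uncorrelated rows the solution determines the support of the limit, its atom, and its density at the origin in terms of the spectral density of one row. To our knowledge, these formulas are new even for Gaussian autoregressive rows of order one.

The results are stated in Section 2 and proved in Section 3. Examples follow in Section 4.

\section{Results}

For a symmetric matrix $B$ of order $n$, let $F^{B}$ be its empirical spectral distribution and let $S_B(z)=n^{-1}\mathrm{Tr}(B-z)^{-1}$, where $z$ belongs to the upper half-plane $\mathbb C^+$. We use the same letter for a distribution function and its measure, and $\Rightarrow$ for weak convergence. Integrals written without a measure are taken with respect to Lebesgue measure on $[0,1]$ or on a power of it.

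Throughout the paper
\begin{equation}
X_{k,l}=\Psi(\xi_{k-i,l-j};\,(i,j)\in\mathbb Z^2),\qquad \E X_{0,0}=0,\quad 0<\sigma^2=\E X_{0,0}^2<\infty, \label{field}
\end{equation}
where the $\xi_{i,j}$ are i.i.d.\ and $\Psi$ is real and measurable. By Lifshits and Peligrad \cite{LP}, such a field has a spectral density $b\ge0$, which we scale so that
\[
\gamma_{k,l}=\mathrm{cov}(X_{0,0},X_{k,l})=\int_{[0,1]^2}\ee^{2\pi\ii(kx+ly)}b(x,y)\dd x\dd y .
\]
Extended periodically, it satisfies $b(-x,-y)=b(x,y)$. Conversely, every nonzero integrable $b\geq0$ with this property is the spectral density of a Gaussian linear field. The two matrices are
\[
(\mathbb X_n)_{k,l}=\frac{X_{\max(k,l),\min(k,l)}}{\sqrt n},\qquad
(\mathbb X^s_n)_{k,l}=\frac{X_{k,l}+X_{l,k}}{\sqrt{2n}},\qquad 1\le k,l\le n .
\]

Our starting point is the following description of the limit.

\begin{theorem}\label{T1}
Assume \eqref{field}. For every $z\in\mathbb C^+$ there is a bounded measurable function $g(t,x,z)$ of $(t,x)\in[0,1]^2$, unique up to null sets, such that $\im g>0$ and
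\begin{equation}
-\frac1{g(t,x,z)}=z+\int_0^t\!\!\int_0^1 b(x,y)g(s,y,z)\dd y\dd s+\int_t^1\!\!\int_0^1 b(y,x)g(s,y,z)\dd y\dd s \label{main}
\end{equation}
almost everywhere. The function $S(z)=\iint g(t,x,z)\dd t\dd x$ is the Stieltjes transform of a symmetric probability distribution $F$, and $F^{\mathbb X_n}\Rightarrow F$ a.s.
\end{theorem}

Equation \eqref{main} has the form that one expects from \cite{Che}, where the range of dependence is finite and all moments exist. For symmetric $b$ the variable $t$ disappears, and \eqref{main} becomes the equation of \cite{PP}. Denote by $g^s(x,z)$ and $F^s$ the solution and the distribution associated with
\[
b^s(x,y)=\tfrac12\big(b(x,y)+b(y,x)\big).
\]
Theorem 2 in \cite{PP} states that $F^{\mathbb X^s_n}\Rightarrow F^s$ a.s. To compare the two limits, put
\[
L(T)=\int\log(1+T\lambda^2)\dd F(\lambda),\qquad L^s(T)=\int\log(1+T\lambda^2)\dd F^s(\lambda).
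\]

\begin{theorem}\label{T2}
Assume \eqref{field}. For every $T>0$,
\begin{equation}
L(T)\le L^s(T)\le L(T)+\log\big(2+\tfrac12L(T)\big). \label{comp}
\end{equation}
In particular $F(\{0\})=F^s(\{0\})$. The first inequality is an equality at $T=\eta^{-2}$ if and only if
\begin{equation}
\int_0^1\big(b(x,y)-b(y,x)\big)g^s(y,\ii\eta)\dd y=0\quad\text{for almost all }x. \label{crit}
\end{equation}
Consequently, $F=F^s$ if and only if \eqref{crit} holds for all $\eta>0$.
\end{theorem}

In Section 4.1 we give a field for which the second inequality is an equality up to $o(1)$ as $T\to\infty$. Multiplying \eqref{crit} by $\eta$ and letting $\eta\to\infty$, we see that $F=F^s$ requires $\gamma_{k,0}=\gamma_{0,k}$ for all $k$. Full symmetry is not necessary. If $\gamma_{k,0}=\gamma_{0,k}=0$ for $k\neq0$, as for $X_{k,l}=\xi_{k,l}+\xi_{k-1,l-2}$, then both marginals of $b$ are constant and both limits are semicircular.

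The next theorem solves \eqref{main} for all product densities.

\begin{theorem}\label{T3}
Assume \eqref{field} and $b(x,y)=u(x)w(y)$ with $u,w\ge0$. For $h\geq0$ let $A(h)$ be the area of the region
\[
\Big\{(p,q)\in[0,\infty)^2:\ \int_0^1\log\big(1+p\,u(x)+q\,w(x)\big)\dd x\le h\Big\}.
\]
Then $A'$ is a continuous increasing bijection of $(0,\infty)$, and $F$ is determined by
\begin{equation}
S(z)=-\frac1z\big(1+2z^2A(h)\big)\qquad\text{at}\quad z=\frac{\ii}{\sqrt{A'(h)}},\quad h>0. \label{area}
\end{equation}
Moreover $L(T)=2\max_{h\geq0}\,(h-A(h)/T)$, and $F=F^s$ if and only if $u$ and $w$ are proportional.
\end{theorem}

If $u=w$, the region is an isosceles right triangle. Calling its leg $P$, we recover the formula $S=-(1+v^2)/z$ of Remark 3 in \cite{PP}, with $v=zP$.

Suppose now that different rows of the field are uncorrelated. This means that $b(x,y)=f(y)$, where $f$ is the spectral density of a row. Define
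\[
\Delta(r)=\exp\int\log(1+rf),\qquad \tau(r)=\Delta(r)^2\int_0^r\frac{\dd s}{\Delta(s)^2},\qquad \kappa=\exp\int\log f .
\]
By the Szeg\H{o}--Kolmogorov formula, $\kappa$ is the mean square error of the best linear prediction of an entry from the preceding entries of its row. The row is called nondeterministic if $\kappa>0$. Finally, let
\[
\omega(\zeta)=\int\frac{\dd F(\lambda)}{\lambda^2-\zeta},\qquad\text{so that}\quad S(z)=z\,\omega(z^2).
\]

\begin{theorem}\label{T4}
Assume \eqref{field} and $b(x,y)=f(y)$. Then $F$ is determined by
\begin{equation}
\tau(\omega(\zeta))=-1/\zeta,\qquad\zeta<0, \label{inv}
\end{equation}
and for all $\zeta\in\mathbb C\setminus[0,\infty)$
\begin{equation}
\zeta\,\omega'(\zeta)=\Big(\zeta-2\int_0^1\frac{f(y)\dd y}{1+f(y)\,\omega(\zeta)}\Big)^{-1}. \label{ode}
\end{equation}
Furthermore:
\begin{enumerate}
\item[(a)] The support of $F$ is the closure of an interval $(-\lambda_+,\lambda_+)$, with $0<\lambda_+\le\infty$. Away from $0$, $F$ has a density $\rho$. On $(0,\lambda_+)$ this density is positive and real analytic, and $\rho(\lambda)/\lambda$ is nonincreasing.
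\item[(b)] $\lambda_+<\infty$ if and only if $\|f\|_\infty<\infty$, and then
$\lambda_+^{-2}=\sup\{-\tau(-r):0<r<1/\|f\|_\infty\}$.
\item[(c)] $F(\{0\})=\max(1-2\ell,0)$, where $\ell$ is the Lebesgue measure of $\{f>0\}$.
\item[(d)] $F$ has a bounded density if and only if $\kappa>0$, and then
\[
\lim_{\lambda\to0}\rho(\lambda)=\frac1{\pi\kappa}\Big(\int_0^\infty\frac{\dd s}{\Delta(s)^2}\Big)^{-1/2}.
\]
\item[(e)] $F$ and the distribution of $f$ under Lebesgue measure determine each other.
\end{enumerate}
\end{theorem}

Replacing the left side of \eqref{ode} by $-\omega(\zeta)$ would give the Marchenko--Pastur equation with ratio $2$. Property (a) rules out gaps in the support, whatever the shape of $f$.

For bounded $f$ with $\int f=1$ we have $\tau(r)=r+r^2+\frac23(1-\int f^2)r^3+O(r^4)$. By \eqref{inv}, the fourth moment of $F$ is then $\frac43+\frac23\int f^2$, in agreement with Propositions 3 and 14 in \cite{HK}. The equation $S=-\int(z+fS)^{-1}$, proposed in Propositions 5 and 12 of that paper, gives $1+\int f^2$ instead. The two values differ unless $f$ is constant.

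\section{Proofs}

\subsection{Preliminary considerations}

1. \textbf{Uniqueness and stability.} For $\alpha=(t,x)$ and $\beta=(s,y)$ in $[0,1]^2$ set
\[
K(\alpha,\beta)=b(x,y)\mathbf 1_{\{s<t\}}+b(y,x)\mathbf 1_{\{s>t\}} .
\]
This kernel is nonnegative and symmetric, and its integral is $\sigma^2$. We also write $K$ for the associated integral operator, and $\langle\cdot,\cdot\rangle$ for the integral of a product. Equation \eqref{main} reads $-1/g=z+Kg$. For $z=\ii\eta$, $T=\eta^{-2}$ and $\phi=-zg$, it becomes
\begin{equation}
\mathcal R\phi:=\phi+T\phi\,K\phi=1. \label{real}
\end{equation}
Such equations are studied in \cite{AEK1} for operators that are bounded on $\mathbb L_\infty$. Our kernel is only integrable, so we prove the facts we need.

\begin{lemma}\label{L1}
(i) For each $z\in\mathbb C^+$, \eqref{main} has at most one bounded solution with $\im g>0$.

(ii) If $\phi,\tilde\phi$ are bounded and nonnegative, then $\|\phi-\tilde\phi\|_1\le\|\mathcal R\phi-\mathcal R\tilde\phi\|_1$.
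\end{lemma}

\textbf{Proof.} (i) Let $g,\tilde g$ be solutions, and put $\eta=\im z$, $\delta=|g-\tilde g|$ and $v=(\im g\,\im\tilde g)^{1/2}$. Subtracting the equations gives $\delta/|g\tilde g|\le K\delta$. Their imaginary parts are $\im g/|g|^2=\eta+K\im g$ and the same for $\tilde g$. By the Cauchy--Schwarz inequality, $v/|g\tilde g|\ge\eta+Kv$. Hence
\[
\int\delta^2\,\frac{\eta+Kv}{v}\le\langle\delta,K\delta\rangle\le\int\delta^2\,\frac{Kv}{v}.
\]
The second inequality uses the symmetry of $K$ and the bound
$2\delta(\alpha)\delta(\beta)\le\delta(\alpha)^2v(\beta)/v(\alpha)+\delta(\beta)^2v(\alpha)/v(\beta)$.
The middle term is finite. So is the left one, and hence the right one. Subtracting, we get $\delta=0$.

(ii) Let $\theta=1$ on $\{\phi\ge\tilde\phi\}$ and $\theta=-1$ elsewhere. By symmetry, $\langle\theta,\mathcal R\phi-\mathcal R\tilde\phi\rangle$ equals
\[
\|\phi-\tilde\phi\|_1+\frac T2\iint K(\alpha,\beta)\big(\theta(\alpha)+\theta(\beta)\big)\big(\phi(\alpha)\phi(\beta)-\tilde\phi(\alpha)\tilde\phi(\beta)\big),
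\]
and the last integrand is nonnegative. \hfill$\square$

\bigskip

2. \textbf{A variational principle.} For measurable $\psi$ with $0<\psi\le1$, let
\[
\mathcal E_T(\psi)=2\int(\psi-1-\log\psi)+T\langle\psi,K\psi\rangle .
\]
Up to normalization, this is the functional used on the imaginary axis in \cite{AEK1}.

\begin{lemma}\label{L2}
If $0<\phi\le1$ solves \eqref{real}, then $\phi$ is the unique minimizer of $\mathcal E_T$, and
\begin{equation}
\mathcal E_T(\phi)=2h-M,\quad\text{where}\quad h=-\int\log\phi,\quad M=\int(1-\phi)=T\langle\phi,K\phi\rangle. \label{hM}
\end{equation}
\end{lemma}

\textbf{Proof.} Since $1/\phi=1+TK\phi$ is integrable, $h$ is finite. Integrating \eqref{real} gives \eqref{hM}. If $\mathcal E_T(\psi)<\infty$, then $\psi=\phi\ee^{\theta}$ with $\theta$ integrable. Put $\chi(s)=\ee^s-1-s$. Using $\int\theta=\int\theta\,\mathcal R\phi$ and the symmetry of $K$, we obtain
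\[
\mathcal E_T(\psi)-\mathcal E_T(\phi)=2\int\phi\,\chi(\theta)+T\iint K(\alpha,\beta)\phi(\alpha)\phi(\beta)\,\chi\big(\theta(\alpha)+\theta(\beta)\big).
\]
This is positive unless $\theta=0$. \hfill$\square$

\bigskip

3. \textbf{Reduction to Gaussian entries.} We use Theorem 1 in \cite{BMP}, which requires no symmetry of the covariance.

\medskip

\textbf{Proposition A.} \textit{Assume \eqref{field}. Let $\mathbb G_n$ be defined like $\mathbb X_n$, from a centered Gaussian field with the same covariances. Then $S_{\mathbb X_n}(z)-\E S_{\mathbb G_n}(z)\to0$ a.s.\ for each $z\in\mathbb C^+$.}

\medskip

We also use a standard consequence of the resolvent identity: for symmetric matrices $B,\tilde B$ of order $n$,
\begin{equation}
|S_B(z)-S_{\tilde B}(z)|^2\le(\im z)^{-4}\,n^{-1}\mathrm{Tr}(B-\tilde B)^2 . \label{HW}
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

We periodize the field and pass to a Fourier basis, as in \cite{HLN}. We do so inside small blocks, in order to preserve the triangle. Below, $C$ denotes constants that depend only on $\sigma$ and $z$.

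\medskip

\textbf{Step 1. Periodization in blocks.} Write $\sqrt{b(x,y)}=\sum a_{i,j}\ee^{-2\pi\ii(ix+jy)}$. The $a_{i,j}$ are real, and we may take the Gaussian field to be $\sum a_{i,j}\varepsilon_{k-i,l-j}$, with i.i.d.\ standard normal $\varepsilon_{k,l}$. Let $N=\lfloor\sqrt n\rfloor$ and $m=\lfloor N^{1/5}\rfloor$, with $n$ large, and put
\[
b_m(x,y)=\Big|\sum_{|i|,|j|\le m}a_{i,j}\ee^{-2\pi\ii(ix+jy)}\Big|^2 .
\]
Then $\|b_m-b\|_1\to0$, $b_m\le Cm^2$ and $|\nabla b_m|\le Cm^3$.

Let $B$ be the symmetric matrix of order $N^2$ whose diagonal $N\times N$ blocks vanish and for which, when $0\le J<I<N$ and $1\le k,l\le N$,
\[
B_{IN+k,\,JN+l}=\frac1N\sum_{|i|,|j|\le m}a_{i,j}\,\varepsilon_{IN+[k-i],\,JN+[l-j]} .
\]
Here $[\,\cdot\,]$ is the representative modulo $N$ in $\{1,\dots,N\}$. Complete $B$ by zeros to order $n$. Apart from a fraction $O(m/N)$ of the positions, the entries of $NB$ are the truncations of the series defining the entries of $\sqrt n\,\mathbb G_n$. All these entries have variance at most $\sigma^2$, and $N^2/n\to1$. Hence $n^{-1}\E\mathrm{Tr}(\mathbb G_n-B)^2\to0$. Removing the $O(N)$ added rows and columns changes the Stieltjes transform by $O(1/N)$. By \eqref{HW} and Proposition A, it is enough to find the limit of $\E S_B(z)$, with $B$ of order $N^2$.

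\medskip

\textbf{Step 2. An approximate equation.} For $\alpha=(I,c)$ with $c\in\mathbb Z/N\mathbb Z$, let $e_\alpha$ be the vector with coordinate $N^{-1/2}\ee^{2\pi\ii ck/N}$ in position $IN+k$, $1\le k\le N$, and zeros elsewhere. Write $\bar\alpha=(I,-c)$. In this orthonormal basis, $B$ becomes the Hermitian Gaussian matrix $Y_{\alpha\beta}=e_\alpha^*Be_\beta$. The blocks below the diagonal are independent cyclic convolutions. Therefore
\[
\E\,Y_{\alpha\beta}Y_{\alpha'\beta'}=s_{\alpha\beta}\big(\mathbf 1_{\{(\alpha',\beta')=(\beta,\alpha)\}}+\mathbf 1_{\{(\alpha',\beta')=(\bar\alpha,\bar\beta)\}}\big).
\]
Here, for $\alpha=(I,c)$ and $\beta=(J,d)$, we have $s_{\alpha\beta}=s_{\beta\alpha}=N^{-2}b_m(c/N,-d/N)$ if $I>J$, and $s_{\alpha\beta}=0$ if $I=J$.

Let $R=(Y-z)^{-1}$. Gaussian integration by parts in the identity $1+zR_{\alpha\alpha}=\sum_\beta Y_{\alpha\beta}R_{\beta\alpha}$ gives
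\[
1+z\,\E R_{\alpha\alpha}=-\sum_\beta s_{\alpha\beta}\,\E\big(R_{\alpha\alpha}R_{\beta\beta}+R_{\beta\bar\alpha}R_{\bar\beta\alpha}\big).
\]
By the Cauchy--Schwarz inequality, the second products contribute at most $Cm^2/N^2$. As a function of the variables $\varepsilon_{k,l}$, each $R_{\alpha\alpha}$ is Lipschitz with constant $Cm/N$. Its variance is thus at most $Cm^2/N^2$, by the Gaussian Poincar\'e inequality. Also $\sum_\beta s_{\alpha\beta}\le Cm^2$. Finally, $R_{\bar\beta\bar\beta}=R_{\beta\beta}$, because $(B-z)^{-1}$ equals its transpose. It follows that
\[
\Big|1+z\,\E R_{\alpha\alpha}+\E R_{\alpha\alpha}\sum_\beta s_{\alpha\bar\beta}\,\E R_{\beta\beta}\Big|\le Cm^4/N^2 .
\]

Associate with $(t,x)$ the index $\alpha=(\lfloor Nt\rfloor,\lfloor Nx\rfloor)$, and set $g_n(t,x,z)=\E R_{\alpha\alpha}$. The step kernel $N^2s_{\alpha\bar\beta}$ equals $b_m(c/N,d/N)$ for $I>J$ and $b_m(d/N,c/N)$ for $I<J$. Its $\mathbb L_1$ distance from $K$ is therefore at most $\|b_m-b\|_1+Cm^3/N$, which tends to $0$. Since $|g_n|\le1/\im z$, we conclude that
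\begin{equation}
\|1+zg_n+g_nKg_n\|_1\to0\qquad\text{for every }z\in\mathbb C^+. \label{approx}
\end{equation}

\medskip

\textbf{Step 3. Passage to the limit.} Take $z=\ii\eta$. Since $Y$ and $-Y$ have the same law, $\phi_n=-zg_n$ is real, with values in $(0,1]$. By \eqref{approx}, $\mathcal R\phi_n\to1$ in $\mathbb L_1$. Lemma \ref{L1}(ii) shows that $(\phi_n)$ is a Cauchy sequence in $\mathbb L_1$, hence in $\mathbb L_2$.

The maps $z\mapsto g_n(\cdot,\cdot,z)\in\mathbb L_2$ are analytic and locally uniformly bounded. By Vitali's theorem they converge for all $z\in\mathbb C^+$. The limit $g$ satisfies $|g|\le1/\im z$ and $\im g\ge0$. Dominated convergence in \eqref{approx} gives \eqref{main}, which in turn forces $\im g>0$. Uniqueness is Lemma \ref{L1}(i).

Thus $\E S_B(z)=\int g_n\to S(z)$. By \eqref{real}, $-\ii\eta S(\ii\eta)=\int\phi$ lies in $[1-\sigma^2\eta^{-2},1]$, so it tends to $1$ as $\eta\to\infty$. A pointwise limit of Stieltjes transforms with this property is the Stieltjes transform of a probability distribution $F$ \cite{GH}. This distribution is symmetric because $S(\ii\eta)$ is purely imaginary. Applying Proposition A on a countable dense subset of $\mathbb C^+$ completes the proof. \hfill$\square$

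\subsection{Proof of Theorem \ref{T2}}

\textbf{Step 1. The potential as a minimum.} By Theorem \ref{T1} and its proof, \eqref{real} has a solution $0<\phi\le1$ for each $T$, and $\int\phi=\int(1+T\lambda^2)^{-1}\dd F$. The function $T\mapsto\min\mathcal E_T$ is concave and lies between $0$ and $\mathcal E_T(1)=T\sigma^2$. By Lemma \ref{L2}, it has at $T$ the supergradient
\[
\langle\phi,K\phi\rangle=\frac MT=\int\frac{\lambda^2}{1+T\lambda^2}\dd F(\lambda).
\]
Integrating in $T$, we get
\begin{equation}
L(T)=\min\mathcal E_T=2h-M . \label{Lmin}
\end{equation}

If $\psi$ depends only on $x$, then $\langle\psi,K\psi\rangle=\iint b^s(x,y)\psi(x)\psi(y)$. So \eqref{Lmin}, applied to $b^s$, shows that $L^s(T)$ is the minimum of $\mathcal E_T$ over such functions. It is attained at $\phi^s=-\ii\eta\,g^s(\cdot,\ii\eta)$. Hence $L(T)\le L^s(T)$, with equality exactly when $\phi^s$ solves \eqref{real}. This is equivalent to \eqref{crit}, because
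\[
K\phi^s(t,x)-\int_0^1 b^s(x,y)\phi^s(y)\dd y=\Big(t-\frac12\Big)\int_0^1\big(b(x,y)-b(y,x)\big)\phi^s(y)\dd y .
\]
The derivative of $L$ determines $S$ on the imaginary axis, and the criterion for $F=F^s$ follows.

\medskip

\textbf{Step 2. The upper bound.} We construct from $\phi$ a competitor that depends only on $x$. Fix $k>2$ and consider the probability density $\Pi(t,s)=Z^{-1}\ee^{-k(t-s)}$ on the triangle $0<s<t<1$. Here $Z=(k-1+\ee^{-k})/k^2$. Both marginal densities of $\Pi$ are at most $1/(kZ)\le\nu$, where $\nu=k/(k-1)$. Its entropy is
\[
\mathcal H=\log Z+\frac{k-2+(k+2)\ee^{-k}}{k-1+\ee^{-k}}\ \ge\ \log\frac{k-1}{k^2}+\frac{k-2}{k-1}.
\]
Also $2\ee^{\mathcal H}\le1$, since the triangle has area $1/2$. Define
\[
\bar\phi(x)=\exp\int_0^1\log\phi(t,x)\dd t,\qquad\psi(x)=(2\ee^{\mathcal H})^{1/2}\,\bar\phi(x)^\nu .
\]
Jensen's inequality under $\Pi$, together with $\log\phi\le0$, gives
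\[
2\iint_{s<t}\phi(t,x)\phi(s,y)\dd s\dd t\ \ge\ 2\ee^{\mathcal H}\bar\phi(x)^\nu\bar\phi(y)^\nu=\psi(x)\psi(y).
\]
Multiplying by $b(x,y)$ and integrating, we obtain $\langle\psi,K\psi\rangle\le\langle\phi,K\phi\rangle$. Moreover,
\[
\int\psi\le\int\bar\phi\le\int\phi,\qquad -2\int\log\psi=2\nu h-\log2-\mathcal H .
\]
Write $L=L(T)$. By \eqref{Lmin}, $2h\le L+1$. Therefore
\[
L^s(T)-L\le\mathcal E_T(\psi)-\mathcal E_T(\phi)\le\frac{L+1}{k-1}+\log\frac{k^2}{2(k-1)}-\frac{k-2}{k-1}.
\]
For $k=L+4$ the right side equals $\log\frac k2+\log\frac k{k-1}-\frac1{k-1}$, which is at most $\log\frac k2$. This proves \eqref{comp}.

By dominated convergence, $L(T)/\log T\to1-F(\{0\})$ as $T\to\infty$, and the same holds for $L^s$ and $F^s$. So \eqref{comp} implies that the atoms at zero are equal. \hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

We turn \eqref{real} into a differential system in $t$, a device familiar from the study of the triangular operator \cite{DH2}. Let $H(p,q)=\int\log(1+pu+qw)$. The functions $u,w$ are integrable and nonzero. Hence $H$ is $C^1$ on the closed quadrant, its partial derivatives $H_p,H_q$ are positive, and $H\to\infty$ at infinity. For $h>0$, the level set $\{H=h\}$ is the graph of a decreasing $C^1$ function $q=Q(p,h)$, $0\le p\le P(h)$, which joins the two axes. The substitution $q\mapsto H(p,q)$ shows that $A$ is $C^1$, with
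\begin{equation}
A'(h)=\int_0^{P(h)}\frac{\dd p}{H_q(p,Q(p,h))},\qquad A'(0+)=0 . \label{period}
\end{equation}

Fix $T>0$, let $\phi$ be the positive solution of \eqref{real}, and set
\[
p(t)=T\int_0^t\!\!\int_0^1w(y)\phi(s,y)\dd y\dd s,\qquad q(t)=T\int_t^1\!\!\int_0^1u(y)\phi(s,y)\dd y\dd s .
\]
Equation \eqref{real} says that
\begin{equation}
\phi(t,x)=\big(1+p(t)u(x)+q(t)w(x)\big)^{-1}. \label{ansatz}
\end{equation}
Substituting this in the definitions of $p$ and $q$, we find that they are $C^1$ and satisfy
\begin{equation}
p'=TH_q(p,q),\qquad q'=-TH_p(p,q),\qquad p(0)=0,\quad q(1)=0 . \label{ham}
\end{equation}
These are Hamilton's equations, so $H(p(t),q(t))$ is constant. By \eqref{ansatz}, the constant is $h=-\int\log\phi>0$. The trajectory runs once along $\{H=h\}$, from one axis to the other, in unit time. Comparing with \eqref{period}, we get $T=A'(h)$. In particular $A'$ maps $(0,\infty)$ onto itself.

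Conversely, given $h>0$, put $T=A'(h)$ and define $p(t),q(t)$ by
\[
Tt=\int_0^{p(t)}\frac{\dd p}{H_q(p,Q(p,h))},\qquad q(t)=Q(p(t),h).
\]
Then \eqref{ham} holds, so \eqref{ansatz} defines a solution of \eqref{real} with $-\int\log\phi=h$. By Lemma \ref{L1}, $T$ determines $h$. Thus $A'$ is injective. It is increasing because it is continuous and $A'(0+)=0$.

It remains to compute $S$. We have $\int_0^1qp'\dd t=A(h)$, and $pq$ vanishes at $t=0$ and $t=1$. By \eqref{ansatz} and \eqref{ham},
\[
M=\int_0^1(pH_p+qH_q)\dd t=\frac1T\int_0^1(qp'-pq')\dd t=\frac{2A(h)}T .
\]
Since $M=1+zS(z)$ and $T=-z^{-2}$, this is \eqref{area}. By \eqref{Lmin}, $L(T)=2(h-A(h)/T)$. The point $h$ maximizes this concave expression because $A'(h)=T$.

Finally, \eqref{crit} now reads $u\int w\phi^s=w\int u\phi^s$. Both integrals are positive, so it holds exactly when $u$ and $w$ are proportional. \hfill$\square$

\subsection{Proof of Theorem \ref{T4}}

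Apply Theorem \ref{T3} with $u=1$ and $w=f$. Define $r>0$ by $\Delta(r)=\ee^h$, and put $s=q/(1+p)$. The region becomes $(1+p)\Delta(s)\le\ee^h$, and $\dd p\dd q=(1+p)\dd p\dd s$. Hence
\[
A(h)=\frac12\int_0^r\Big(\frac{\ee^{2h}}{\Delta(s)^2}-1\Big)\dd s=\frac{\tau(r)-r}2,\qquad A'(h)=\tau(r).
\]
So \eqref{area} gives $S(z)=zr$ when $z^2=-1/\tau(r)$, which is \eqref{inv}. Put $J(r)=\int f/(1+rf)$. Then
\begin{equation}
\tau'=1+2J\tau, \label{taude}
\end{equation}
and differentiation of \eqref{inv} gives \eqref{ode} for $\zeta<0$. The function $\omega$ maps $\mathbb C\setminus[0,\infty)$ into $\mathbb C\setminus(-\infty,0]$, where $J$ is analytic. Therefore the identity $\zeta\omega'(\zeta)\big(\zeta-2J(\omega(\zeta))\big)=1$ extends to the whole domain.

\medskip

\textbf{Proof of (a).} Let $\Gamma(\zeta)=-\zeta\omega'(\zeta)$. Since $\im J<0$ on $\mathbb C^+$, \eqref{ode} shows that $\Gamma$ maps $\mathbb C^+$ into itself. By the definition of $\omega$, $\Gamma$ is analytic and real on the negative axis, and $\ii y\,\Gamma(\ii y)\to-1$ as $y\to\infty$. Hence $\Gamma(\zeta)=\E(V-\zeta)^{-1}$ for some random variable $V\ge0$. If $U$ is uniform on $[0,1]$ and independent of $V$, then for $\zeta<0$
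\[
\E(UV-\zeta)^{-1}=\int_0^1\Gamma(\zeta/t)\frac{\dd t}t=\int_0^1\frac{\mathrm d}{\mathrm dt}\,\omega(\zeta/t)\dd t=\omega(\zeta).
\]
So $\lambda^2$ has under $F$ the law of $UV$. On $(0,\infty)$ this law has the nonincreasing density $\varrho(y)=\E(V^{-1};V>y)$, and $\rho(\lambda)=|\lambda|\varrho(\lambda^2)$. Note that $F\ne\delta_0$, since $M>0$. This proves everything in (a) except analyticity.

Fix $y_0\in(0,\lambda_+^2)$. On a small upper half-disc centered at $y_0$ we have $\im\omega\ge c>0$. In the half-plane $\{\im r\ge c\}$, $J$ tends to $0$ at infinity by dominated convergence, and $\im J$ is negative and bounded away from $0$ on bounded sets. Consequently $|\zeta-2J(\omega(\zeta))|$ is bounded below on the half-disc. By \eqref{ode}, $\omega'$ is bounded there, so $\omega$ has a limit $r_0\in\mathbb C^+$ at $y_0$. The differential equation \eqref{ode} is regular at $(y_0,r_0)$. By Cauchy's existence and uniqueness theorem, $\omega$ continues analytically across $y_0$. Thus $\varrho=\pi^{-1}\im\omega$ is real analytic at $y_0$.

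\medskip

\textbf{Proof of (b).} Put $\theta(r)=-\tau(-r)$, $j(r)=J(-r)$ and $\Lambda(y)=\int y(1-y\lambda^2)^{-1}\dd F$. By \eqref{inv} and \eqref{taude}, $\theta$ and $\Lambda$ are mutually inverse on the negative axis, and $j=(1-\theta')/(2\theta)$.

Both $j(r)$ and $\Lambda(r)/r$ have the form $\int(1-ra)^{-1}\mu(\mathrm da)$, with $\mu$ a finite measure on $[0,\infty)$. Such a function continues analytically from the negative axis to $0$ if and only if $\mu$ has compact support. By Pringsheim's theorem, its first positive singularity is then $1/\max\operatorname{supp}\mu$. Since $\theta'(0-)=\Lambda'(0-)=1$, analyticity at $0$ of one of the functions $j,\theta,\Lambda$ implies that of the other two. Hence $\lambda_+<\infty$ if and only if $f$ is bounded. In that case the first positive singularities of $\Lambda$ and $j$ are $\lambda_+^{-2}$ and $1/\|f\|_\infty$.

At a zero of $\theta'$ in $(0,1/\|f\|_\infty)$ we have $\theta''=-2j'\theta<0$, so there is at most one such zero. Call it $r_*$, and set $r_*=1/\|f\|_\infty$ if there is none. On $[0,r_*)$, $\theta$ increases with positive derivative to the supremum $\theta_*$ appearing in (b). Its inverse continues $\Lambda$ analytically along $[0,\theta_*)$. Thus $\lambda_+^{-2}\ge\theta_*$.

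If this inequality were strict, $\Lambda$ would be analytic at $\theta_*$, with positive derivative. Then $\theta$ would continue analytically to $r_*$, with $\theta'(r_*)>0$. This forces $r_*=1/\|f\|_\infty$ and makes $j$ analytic at that point, a contradiction.

\medskip

\textbf{Proof of (c).} By \eqref{inv}, $F(\{0\})=\lim_{\zeta\uparrow0}(-\zeta\omega(\zeta))=\lim_{r\to\infty}r/\tau(r)$. For $0<t<1$, the ratio $(1+rf)/(1+trf)$ increases with $r$ to $1/t$ on $\{f>0\}$. By monotone convergence,
\[
\frac{\tau(r)}r=\int_0^1\frac{\Delta(r)^2}{\Delta(tr)^2}\dd t\ \longrightarrow\ \int_0^1t^{-2\ell}\dd t ,
\]
and (c) follows.

\medskip

\textbf{Proof of (d).} The function $\Delta(r)/r$ decreases to $\kappa$. For $r\ge\max(1,s)$ we therefore have $\Delta(r)/(r\Delta(s))\le\min(\Delta(1),1/s)$. By dominated convergence,
\[
\frac{\tau(r)}{r^2}\ \longrightarrow\ D:=\int_0^\infty\frac{\kappa^2}{\Delta(s)^2}\dd s<\infty\qquad(r\to\infty).
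\]
By \eqref{inv}, $\im S(\ii\eta)=\eta\,\omega(-\eta^2)=r/\sqrt{\tau(r)}$, where $r=\omega(-\eta^2)\to\infty$ as $\eta\to0$. If $\kappa=0$, then $D=0$ and $\im S(\ii\eta)\to\infty$. So $F$ cannot have a bounded density.

If $\kappa>0$, then $F$ has no atom by (c), and $\omega(-\epsilon)\sim(D\epsilon)^{-1/2}$ as $\epsilon\downarrow0$. Now $\omega(-\epsilon)$ is the iterated Laplace transform of the monotone function $\varrho$. Karamata's Tauberian theorem and the monotone density theorem \cite[Section 1.7]{BGT}, applied twice, give $\varrho(y)\sim\pi^{-1}(Dy)^{-1/2}$ as $y\downarrow0$. This is the stated limit of $\rho$. By (a), we also have $\lambda\rho(\lambda)/2\le F((0,\lambda])\le1/2$ for all $\lambda>0$. Hence $\rho$ is bounded.

\medskip

\textbf{Proof of (e).} The distribution of $f$ determines $\tau$, and hence $F$. Conversely, $F$ determines $\tau$ by \eqref{inv}, and then $J$ by \eqref{taude}. Finally, the values $1-rJ(r)=\int(1+rf)^{-1}$, $r>0$, determine the distribution of $f$. \hfill$\square$

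\section{Examples}

\subsection{Linear processes}

In this subsection the innovations $\xi_{k,l}$ are i.i.d., centered and of variance one.

\medskip

\textbf{Two complementary frequency bands.} Let $u$ be the indicator of $[1/4,3/4]$, let $w=1-u$, and take a linear field with spectral density $u(x)w(y)$. The marginals of $b^s$ equal $1/4$, so $F^s$ is the semicircle law of variance $1/4$. In particular $L^s(T)=\log(T/4)-1+o(1)$ as $T\to\infty$.

For the reflected matrix, $H(p,q)=\frac12\log((1+p)(1+q))$. Theorem \ref{T3} gives
\[
A(h)=(2h-1)\ee^{2h}+1,\qquad T=4h\ee^{2h},\qquad\int\frac{\dd F(\lambda)}{1+T\lambda^2}=\frac{1-\ee^{-2h}}{2h}.
\]
Thus $2\lambda^2$ has the law found by Dykema and Haagerup \cite{DH1} for the squared singular values of triangular matrices. The last expression is asymptotic to $1/\log T$, so Karamata's theorem gives $F([-\epsilon,\epsilon])\sim1/(2\log(1/\epsilon))$. The same field therefore produces a semicircle law under one symmetrization and a strong singularity at zero under the other. Moreover $L(T)=2h-1+o(1)$, and
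\[
L^s(T)-L(T)=\log h+o(1)=\log\big(2+\tfrac12L(T)\big)+o(1).
\]
So the upper bound in \eqref{comp} is asymptotically attained.

\medskip

\textbf{Autoregressive rows.} Let $X_{k,l}=aX_{k,l-1}+\sqrt{1-a^2}\,\xi_{k,l}$ with $|a|<1$, so that $f(y)=(1-a^2)|1-a\ee^{2\pi\ii y}|^{-2}$. Parametrize $r>-1/\|f\|_\infty$ by $d>|a|$, through
\[
(1-a^2)r=d+a^2/d-1-a^2 .
\]
Then $1+rf=d\,|1-(a/d)\ee^{2\pi\ii y}|^2/|1-a\ee^{2\pi\ii y}|^2$. Hence $\Delta(r)=d$, $\kappa=1-a^2$, and
\[
\tau(r)=\frac{(3-a^2)d^3-3d^2+a^2}{3(1-a^2)d}.
\]
Substitution in Theorem \ref{T4} gives the following description.

\begin{corollary}\label{AR}
For these rows, $S(z)=z(d-1)(d-a^2)/((1-a^2)d)$, where $d=d(z)$ is the branch of
\[
z^2\big((3-a^2)d^3-3d^2+a^2\big)+3(1-a^2)d=0
\]
that tends to $1$ as $z\to\infty$. If $d_*$ is the positive root of $2(3-a^2)d^3=3d^2+a^2$, then
\[
\lambda_+^2=\frac{2(1-a^2)d_*}{d_*^2-a^2},\qquad\rho(0)=\frac1{\pi\sqrt{(1-a^2)(1-a^2/3)}} .
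\]
\end{corollary}

For $a=0.3,\,0.5,\,0.7$ we get $\lambda_+\approx2.12,\,2.36,\,2.87$. The edges extrapolated from simulations in Table I of \cite{HK} are $2.13,\,2.36,\,2.89$.

\medskip

\textbf{A moving average.} When $b$ is a symmetric trigonometric polynomial, $S$ is algebraic by Theorem 2.6 in \cite{AZ}. Without symmetry this fails.

\begin{corollary}
For $X_{k,l}=\xi_{k,l-1}+\xi_{k,l}+\xi_{k,l+1}$, the Stieltjes transform of $F$ is not an algebraic function.
\end{corollary}

\textbf{Proof.} Here $f(y)=(1+2\cos2\pi y)^2$, and the integrals of $f,f^2,f^3$ are $3,19,141$. Hence $\Delta(r)^2=1+6r-r^2+16r^3+O(r^4)$.

Let $\varphi(s)=(s+\sqrt{s^2-4})/2$ be the branch on $\mathbb C\setminus[-2,2]$ that behaves like $s$ at infinity. For $s>2$ it equals $\exp\int_0^1\log(s\pm2\cos2\pi y)\dd y$. Put $r=-s^{-2}$ with $s>3$. Factoring $s^2-f$, we find that $\Delta(r)=s^{-2}\varphi(s-1)\varphi(s+1)$, so $\Delta$ is algebraic.

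If $S$ were algebraic, then $\tau$ would be algebraic by \eqref{inv}. So would be the function $\Phi(s)=\tau(r)/\Delta(r)^2$, whose derivative is
\[
\Phi'(s)=2s\,\varphi(s-1)^{-2}\varphi(s+1)^{-2}.
\]
Continue $\Phi$ through the upper half-plane, across the interval $(-1,1)$, and through the lower half-plane to a neighborhood of infinity. The crossing replaces both $\varphi(s-1)$ and $\varphi(s+1)$ by their reciprocals. The derivative of the new branch is therefore $2s^5\Delta(-s^{-2})^2$. Its Laurent series contains the term $-32/s$. Thus $\Phi$ has a logarithmic branch point and cannot be algebraic. \hfill$\square$

\subsection{Matrices filled row by row}

Let $(Z_i)_{i\in\mathbb Z}$ be a stationary sequence. Following L\"owe and Schubert \cite{LS}, write $Z_1,Z_2,\dots$ in the upper triangle of an $n\times n$ matrix, from left to right and one row after another. Reflect this triangle and divide by $\sqrt n$. Call the resulting matrix $\mathbb W_n$.

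\begin{corollary}
Suppose that $Z_i=\Psi(\xi_{i-j};\,j\in\mathbb Z)$ with $(\xi_j)$ i.i.d., $\E Z_0=0$ and $0<\E Z_0^2<\infty$. Let $f$ be the spectral density of $(Z_i)$. Then $F^{\mathbb W_n}\Rightarrow F$ in probability, with $F$ as in Theorem \ref{T4}.
\end{corollary}

\textbf{Proof.} Let $\widetilde{\mathbb W}_n$ be built in the same way, but with an independent copy of $(Z_i)$ in each row. Reversing the order of the indices turns it, in law, into the matrix $\mathbb X_n$ of a field whose rows are independent copies of $(Z_{-i})$. This reversed sequence also has spectral density $f$. So Theorems \ref{T1} and \ref{T4} give the conclusion for $\widetilde{\mathbb W}_n$.

In both matrices, replace $Z_i$ by $Z_i^{(m)}=\E(Z_i\mid\xi_{i-m},\dots,\xi_{i+m})$, and set to zero the last $2m$ entries of each row of the triangle (all of them if the row is shorter). The sequence $(Z_i^{(m)})$ is $2m$-dependent, so the two modified matrices have the same law. By \eqref{HW}, the modification changes each Stieltjes transform in $\mathbb L_2$ by at most a constant times $\|Z_0-Z_0^{(m)}\|_2+\sqrt{m/n}$. It remains to let $n\to\infty$ and then $m\to\infty$. \hfill$\square$

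\medskip

A stationary, irreducible and aperiodic Markov chain on a finite set is a function of an i.i.d.\ sequence, by coupling from the past \cite{PW}. The corollary therefore applies to all its nonzero centered functionals. In particular, consider the chain on $\{-1,1\}$ that keeps its state with probability $p\in(0,1)$, which was used in \cite{LS} to show that the semicircle law can fail. Its covariances are $(2p-1)^{|l|}$, so the limit is the distribution of Corollary \ref{AR} with $a=2p-1$.

\end{document}
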